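# THE MINIMAX THEOREM FOR VECTOR PAYOFFS WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell's analog of the minimax theorem [4] states that, in a repeated game with vector payoffs, every closed convex set is approachable by one player or excludable by the other. The same alternative holds for every set on the line, and it fails for some sets in the plane. We ask two questions. Once the region containing the payoffs is given, for exactly which sets does the alternative hold in every game? And what takes its place for the other sets? We answer the first for every open convex region. For the second, we show that every closed set has a value, measured by the logarithmic frequency of the stages at which the average payoff is near it.

Let \(M\) be an \(r\times s\) matrix of probability distributions on a compact convex set \(Y\subset\mathbb R^N\). At stage \(n\), knowing the earlier payoffs, Player I draws a row and Player II a column. The payoff \(x_n\) is drawn from the corresponding entry. Write \(\bar x_n=(x_1+\dots+x_n)/n\).

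A set \(S\) is *approachable* if I has a strategy such that, for each \(\varepsilon>0\),
\[
\operatorname{Prob}\{d(\bar x_n,S)\ge\varepsilon\text{ for some }n\ge n_0\}\to0\qquad(n_0\to\infty),
\]
uniformly in the strategy of II. It is *excludable* if II can approach, in the same sense, a set at positive distance from \(S\). We call \(S\) *determined in* \(M\) if it is approachable or excludable.

Let \(m(p,q)\) be the mean payoff under mixed actions \(p,q\). Let \(R(p)\) and \(T(q)\) be its ranges with \(p\), respectively \(q\), held fixed, and put
\[
v(u)=\min_p\max_q\,(u,m(p,q)).
\]
We use two results of [4].

* A closed convex set is approachable if it meets every \(T(q)\), and is excludable otherwise.
* A nonempty closed set \(A\) is approachable if each \(x\notin A\) has a nearest point \(y\in A\) with
\[
v(x-y)\le(x-y,y).\tag{1}
\]

Hou [6] and Spinat [10] proved that every closed approachable set contains a set satisfying (1). Two substitutes for the alternative are known for arbitrary sets. Vieille [12] proved that it holds when strategies may depend on the length of the game. Telgarsky [11] showed that a set which is not approachable can be avoided infinitely often. These results do not say which sets satisfy the original alternative, nor for what part of the time each player can prevail when it fails.

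Fix a nonempty open convex set \(X\), and call \(M\) a *game in* \(X\) if \(Y\subset X\). The main case is that of a bounded region, as in [4]. Games with payoffs on the boundary of \(X\) are not covered. In §2 we define geometrically the *laminar* subsets of \(X\) and prove that they are determined in every game in \(X\). In §3 we prove that no other closed set has this property, with no regularity assumption on the set. In §4 we prove the alternative, in every game, for closed convex sets of *distributions* of \(\bar x_n\) in logarithmic time, and deduce that every closed set has a value. In §5 we exhibit a family of sets, neither convex nor with convex complement, for which the original alternative holds exactly up to a critical curvature.

**2. A sufficient condition for determinacy.** In this section and the next, topological terms are relative to \(X\), and a line, hyperplane or half-space means its part in \(X\). The set \(S\subset X\) is closed and nonempty, and \(\Omega=X\setminus S\).

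Let \(D\) be a component of \(\Omega\), let \(E\) be a component of \(X\setminus D\), and let \(F=X\setminus E\). We call \((E,F)\) a *cut*. The side \(E\) is closed. The side \(F\) is open and connected and contains \(D\). Their common boundary is nonempty and lies in \(\partial D\subset S\).

If exactly one side of a cut is convex, that side is a *cap*. A *supporting half-space* of a cap \(A\) is a half-space containing \(A\) whose hyperplane meets \(\partial A\). It is taken closed if \(A\) is closed and open if \(A\) is open. We call \(S\) *laminar* if:

(a) every cut has a convex side;

(b) for each supporting half-space \(G\) of a cap \(A\), the set \(G\setminus A\) lies in \(\Omega\) if \(A\) is closed, and in \(S\) if \(A\) is open;

(c) if two closed caps, or two open caps, are disjoint, then every supporting half-space of one is disjoint from every supporting half-space of the other.

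Four elementary facts will be needed.

(i) *If a closed cap \(E\) satisfies* (b), *then \(G\setminus E\subset D\).* A point of \(G\setminus E\) is joined to \(E\) by a half-open segment in \(G\setminus E\subset\Omega\). If this segment were not in \(D\), it would be in \(E\).

(ii) *If an open cap \(F\) satisfies* (b) *and misses the open side \(F'\) of a cut, then its supporting half-spaces \(G\) miss \(F'\).* Otherwise \(G\) meets \(\partial F'\). Being open, it then contains a point of \(\Omega\cap F'\), contrary to (b).

(iii) *A compact convex set \(K\) that misses a cap \(A\) misses one of its supporting half-spaces.* If \(A\) is closed, first thicken \(K\) slightly. Move a point \(z\) along a segment from \(K\) to \(A\) until the convex hull of \(K\) and \(z\) first touches \(\partial A\). Then separate this hull from \(A\).

(iv) *A family of disjoint closed sets with convex complements is locally finite.* Each point of such a set lies on the hyperplane of a half-space contained in the set. So the members meeting a compact set contain disjoint half-balls of a fixed radius, centered in that compact set.

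**Theorem 1.** *Let \(S\) be laminar in \(X\), and let \(M\) be a game in \(X\). Then either \(S\) contains a compact convex set meeting every \(T(q)\), or \(\Omega\) contains a compact convex set meeting every \(R(p)\). In particular, \(S\) is determined in \(M\).*

*Proof.* Suppose the second possibility fails. Call a compact convex set *good* if it meets every \(T(q)\). Each \(R(p)\) is good.

We first show that, for each component \(D\) of \(\Omega\), some component of \(X\setminus D\) contains a good set. Suppose not, and let \((E,F)\) run over the cuts of \(D\). If \(F\) is convex, put \(V_E=E\). Otherwise \(E\) is a closed cap and misses some \(T(q)\), and we let \(V_E\) be a supporting half-space missing this \(T(q)\). In either case \(V_E\) contains no \(R(p)\).

The sets \(V_E\) are disjoint by (c) and (i), and locally finite by (iv). Thus \(X\setminus\bigcup V_E\) is an open convex subset of \(D\). It meets every \(R(p)\), since \(R(p)\) is compact and connected. By continuity in \(p\) and compactness, one of its compact convex subsets meets every \(R(p)\). This is a contradiction.

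Now enumerate the components \(D_1,D_2,\dots\) of \(\Omega\). Choose a cut \((E_i,F_i)\) of \(D_i\) with a good set in \(E_i\). For \(i\ne j\), let \(A\) be the component of \(X\setminus D_i\) containing \(D_j\), and \(B\) the component of \(X\setminus D_j\) containing \(D_i\). The connected set \(X\setminus A\) lies in \(B\). Hence there are four cases:

* if \(E_i=A\) and \(E_j=B\), then \(F_i\cap F_j=\emptyset\);
* if \(E_i=A\) and \(E_j\ne B\), then \(F_i\subsetneq F_j\);
* if \(E_i\ne A\) and \(E_j=B\), then \(F_j\subsetneq F_i\);
* if \(E_i\ne A\) and \(E_j\ne B\), then \(F_i\cup F_j=X\) and \(D_j\subset F_i\).

Fix \(n\), and take a maximal set \(F_i\) among \(F_1,\dots,F_n\). For each \(j\le n\), either \(D_j\subset F_i\) or \(F_j\) misses \(F_i\). Any two of the \(F_j\) that miss \(F_i\) are nested or disjoint. Keeping the maximal ones, together with \(F_i\), we obtain disjoint sets \(F_j\) covering \(D_1,\dots,D_n\).

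For each of these put \(U_j=F_j\) if \(E_j\) is convex. Otherwise let \(U_j\) be a supporting half-space of the open cap \(F_j\) that misses the good set in \(E_j\). The \(U_j\) are open, and are disjoint by (c) and (ii). Each has a convex complement and contains no \(T(q)\). Since \(T(q)\) is connected, the set
\[
K_n=Y\setminus\bigcup U_j
\]
is good. It misses \(D_1,\dots,D_n\). If there are infinitely many components, take a Hausdorff limit of a subsequence of the \(K_n\). In either case we obtain a good subset of \(S\). ∎

**3. Necessity of the condition.** Matrices with three rows and two columns, and their transposes, already detect every failure of laminarity.

**Theorem 2.** *If a closed set \(S\subset X\) is determined in every \(3\times2\) and every \(2\times3\) matrix whose entries are points of \(X\), then \(S\) is laminar.*

The hypothesis is assumed throughout the proof. It covers \(2\times2\) matrices as well, by repeating a row. Our test matrices, and the two-phase strategies used in them, develop the example in [4, §5]. We write \([x,y,z]\) for the convex hull of three points.

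If \(S\) is approachable, then for any \(q_1,q_2\) some component of \(S\cap Y\) meets both \(T(q_1)\) and \(T(q_2)\). Otherwise \(S\cap Y\) splits into two disjoint compact sets, one missing \(T(q_1)\) and the other missing \(T(q_2)\). Let II use \(q_1\) for \(n\) stages and \(q_2\) thereafter. With high probability the average passes from near \(T(q_1)\) to near \(T(q_2)\) in steps of size \(O(1/n)\), so it cannot stay near \(S\). Exchanging the players, if \(S\) is excludable, then for any \(p_1,p_2\) some component of \(\Omega\cap Y\) meets both \(R(p_1)\) and \(R(p_2)\).

**Lemma 1.** *Let \(Y\) be the convex hull of \(w_1,w_2,z_1,z_2\in X\), and let \(A\) be \(S\) or \(\Omega\). If \(A\) meets \([w_1,w_2,z]\) for every \(z\in[z_1,z_2]\), then some component of \(A\cap Y\) meets both \([w_1,w_2,z_1]\) and \([w_1,w_2,z_2]\).*

*Proof.* Take the matrix with rows \((w_1,w_1)\), \((w_2,w_2)\), \((z_1,z_2)\). After \(n\) uses of the third row, the average is some \(z\in[z_1,z_2]\). Using the other rows, I can then bring it within \(o(1)\) of any chosen point of \([w_1,w_2,z]\).

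If \(A=S\), this shows that \(S\) is not excludable, so it is approachable. If \(A=\Omega\), one compact subset of \(\Omega\) meets all the triangles. Then \(S\) is not approachable in the transposed matrix, so it is excludable there. In both cases apply the preceding paragraph. ∎

A *base* is a segment \([x,y]\), together with an open half-plane bounded by its line and called its *side*, such that:

* \(y\in\Omega\), and the open segment \((x,y)\) meets \(S\);
* all points of the side sufficiently near \([x,y]\) lie in \(\Omega\).

A point \(w\) of the side *sees* the base if \([x,y,w]\setminus[x,y]\subset\Omega\). A base is *grazing* if also \(x\in\Omega\). Grazing bases arise by first contact. If \([z,x]\cup[x,x']\subset\Omega\) and \([z,x']\) meets \(S\), then as \(x''\) moves from \(x\) to \(x'\), the first segment \([z,x'']\) that meets \(S\) is grazing.

**Lemma 2.** *Let \([x,y]\) be a base. Then*
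\[
\text{the continuation of }[x,y]\text{ beyond }y\text{ lies in }\Omega.\tag{2}
\]
*Moreover, every point in the component of \(\Omega\cap(\text{side})\) adjacent to the base sees the base.*

*Proof.* We first show that if \(w\) sees the base and \(c\) lies on the continuation, then \([y,c,w]\subset\Omega\). This gives (2).

Take affine coordinates with \(x=(-1,0)\), \(y=(0,0)\), \(w=(0,1)\). Suppose \(b\in S\cap[y,c,w]\). Its abscissa is positive. Put \(w'=(-1+\delta,\delta)\) with \(\delta>0\) small.

The segment from \(w'\) to \((0,-t)\) lies in \(\Omega\) for \(t=0\). For some \(t=O(\delta)\) it passes through a given point of \(S\cap(x,y)\). Let \(\kappa>0\) be the first \(t\) for which it meets \(S\). Let \(\ell\) be its line for that \(t\), and \(a\) a point of contact. For small \(\delta\), the segment from \((0,-2\kappa)\) to \(w\) lies in \(\Omega\), so \(a\) has negative abscissa.

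For small \(\delta\) there is also a point \(z_0\in\ell\), with abscissa slightly greater than that of \(c\), such that \(b\) is interior to \([w',w,z_0]\). With \(\eta>0\) small, put
\[
z_1=(0,-\kappa-\eta),\qquad z_2=z_0+\eta(z_0-z_1).
\]
The triangle \([w',w,z]\) contains \(a\) for \(z\in[z_1,z_0]\), and contains \(b\) for \(z\in[z_0,z_2]\). The hull of \(w',w,z_1,z_2\) meets the vertical axis in \([z_1,w]\subset\Omega\). The triangle \([w',w,z_1]\) meets \(S\) only to the left of this axis. Since \(z_2\) is above \(\ell\), the triangle \([w',w,z_2]\) meets \(S\) only to the right. This contradicts Lemma 1.

The points that see the base form an open subset of the side, containing all its points near the base. It remains to show that a limit \(w\in\Omega\) of such points \(w_n\), lying in the side, sees the base. The interior of \([x,y,w]\) lies in \(\Omega\). Each point of \((y,w)\) lies in \([x,c,w_n]\) for large \(n\), hence in \(\Omega\). If \(x\in\Omega\), the same argument applies to \((x,w)\). If \(x\in S\) and \((x,w)\) met \(S\), the segment from \(w\) to a point of \((x,w)\) near \(x\) would be a base violating (2). ∎

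Let \(G\) be a closed half-space with hyperplane \(H\). A point of \(H\) is *clear* if it is not a limit of points of \(S\setminus G\). The clear points form an open subset of \(H\) containing \(H\cap\Omega\). By (2), \(S\) meets any convex, relatively open set of clear points in a convex set. We call \(H\), with its half-space \(G\), a *barrier* if it meets both \(S\) and \(\Omega\) and all its points are clear.

**Lemma 3.** *Every grazing base lies in a barrier.*

*Proof.* Take coordinates \((t,\xi)\in\mathbb R\times\mathbb R^{N-1}\) in which the base \([x,y]\) is \([-1,1]\times\{0\}\). Choose \(\rho>0\) so that both ends of the cylinder \(|t|\le1\), \(|\xi|\le3\rho\) lie in \(\Omega\). Let \(Z\) be the compact set of \(\xi\), \(|\xi|\le\rho\), whose fiber in the cylinder meets \(S\). The origin is a boundary point of \(Z\).

The set \(Z\) is convex. Otherwise there are distinct \(\xi_1,\xi_2\in Z\) with \((\xi_1,\xi_2)\cap Z=\emptyset\). The fiber over \(\xi_1\) is then a base facing \(\xi_2\). By Lemma 2 it is seen from both points \((\pm1,2\xi_2-\xi_1)\). The two resulting triangles cover the fiber over \(\xi_2\), a contradiction.

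Supporting \(Z\) at the origin gives a half-space \(G\) whose hyperplane \(H\) contains \([x,y]\). Some convex open neighborhood \(\Delta\) of \([x,y]\) in \(H\) consists of clear points. We show that every \(c\in H\setminus\Delta\) is clear. Call a point of \(H\) *regular* if some line through it meets both \(S\cap\Delta\) and \(\Omega\cap\Delta\).

Let \(c\) be regular, with \(a'\in S\cap\Delta\) and \(y'\in\Omega\cap\Delta\) on such a line. If \(y'\) is between \(a'\) and \(c\), then \(c\in\Omega\) by (2). Otherwise choose \(x'\in\Delta\) between \(a'\) and \(c\), and suppose there are points \(b\in S\setminus G\) arbitrarily near \(c\). Prolong \([b,a']\) to a point \(y_b\) near \(y'\). Let \(\nu\) be the outer normal of \(G\). Let \(\sigma_t\) be the part of \([b,y_b+t\nu]\) that corresponds affinely to the part \([x',y']\) of \([c,y']\).

For a small fixed \(\tau>0\) and \(b\) near enough to \(c\), the ends of \(\sigma_t\) lie in \(\Omega\) for \(0\le t\le\tau\), and \(\sigma_\tau\subset\Omega\). But \(a'\in\sigma_0\). The last \(\sigma_t\) that meets \(S\) is therefore a grazing base whose continuation contains \(b\), contrary to (2). Thus regular points are clear.

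Now let \(c\) be irregular, so that it is not on the line \(xy\). Choose \(a\in S\cap(x,y)\) with \((a,y]\subset\Omega\). In the plane of \(x,y,c\), every point \(c'\) off the line \(ac\) is regular. Indeed, the line \(ac\) lies in \(S\) within \(\Delta\). If \(c'\) were irregular, the same would hold for the lines joining these points to \(c'\). Then \(S\) would contain a neighborhood of \(a\) in the plane, which it does not.

Choose \(w\) in this plane, strictly on the same side of the line \(ac\) as \(x\), with \(c\) interior to \([x,y,w]\). For this, prolong \([y,c]\) a little and shift its end slightly in the direction \(y-x\). All points of \([x,w]\) are then clear.

Suppose \(b_n\in S\setminus G\) tend to \(c\). Let \(w_n\) be the image of \(w\) under the affine map of the plane that fixes \(x,y\) and sends \(c\) to \(b_n\). For large \(n\), the segment \((x,w_n]\) lies outside \(G\) and close to \([x,w]\), hence in \(\Omega\). By Lemma 2, \(w_n\) sees \([x,y]\). This is impossible, since \(b_n\in[x,y,w_n]\). ∎

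Let \(H\) be a barrier. Small half-balls outside \(G\), centered on \(H\), all lie in one component \(D\) of \(\Omega\), which also contains \(H\cap\Omega\). The convex set \(H\cap S\) lies in one component \(E\) of \(X\setminus D\), and \(E\subset G\) by connectedness. We say that \(H\) is a barrier *of* \(E\).

Any other barrier that touches \(E\), and whose half-space contains \(E\), is again a barrier of \(E\). For its outer half-ball at a point of \(E\) must lie in \(D\), since otherwise it would belong to \(E\).

**Lemma 4.** *If \(E\) has a barrier, then \(E\) is convex. If \(G\) is any closed half-space containing \(E\) whose hyperplane touches \(E\), then that hyperplane is a barrier of \(E\), and \(G\setminus E\subset\Omega\).*

*Proof.* Let \(H\) be a barrier of \(E\), with half-space \(G\). We first show that
\[
[y,b]\text{ meets }E\quad\text{whenever }y\in H\cap\Omega,\ b\in S\cap G.\tag{3}
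\]
We may assume \(b\notin H\) and \([y,b)\subset\Omega\). Choose \(a\in H\cap S\) with \((a,y]\subset\Omega\). Let \(\Gamma\) be the boundary arc from \(a\) to \(b\), facing \(y\), of the convex hull of \(S\cap[a,y,b]\). It suffices to show that \(\Gamma\subset S\).

Otherwise a point \(y'\in\Omega\) lies on a maximal edge \([s,s']\) of \(\Gamma\), where \(s,s'\in S\) and \(s\) is the end nearer \(a\) along \(\Gamma\). Prolong \([s,y']\) slightly beyond \(s\). Nearby points on the side facing \(y\) lie in the triangle but outside the hull, or, when \(s=a\), just outside \(G\). So this segment is a base. Its continuation contains \(s'\), contrary to (2). This proves (3).

Next let \(G'\supset E\) be a closed half-space whose hyperplane \(H'\ne H\) touches \(E\) and meets \(H\). We claim that
\[
H'\text{ is a barrier of }E,\quad\text{and}\quad S\cap G'=S\cap G.\tag{4}
\]
There is a point \(y\in H\setminus G'\), and it lies in \(\Omega\). So (3) gives \(S\cap G\subset G'\). Hence the points of \(H'\cap E\) are clear for \(G'\).

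Given \(y'\in H'\setminus E\), take \(a\in H'\cap E\) with \((a,y']\cap E=\emptyset\). Near \(a\) the set \(S\cap H'\) is convex, so it lies in \(E\). Thus the points of \((a,y']\) near \(a\) are in \(\Omega\), and (2) gives \(y'\in\Omega\). Since \(H'\not\subset G\), such points \(y'\) exist. So \(H'\) is a barrier of \(E\), and symmetry completes (4).

Let \(K\) be the closed convex hull of \(E\). Suppose first that \(K\) has no interior. By (4) we may take \(H\supset E\). Then (3) gives \(S\cap G\subset H\), so \(H\) is also a barrier with the opposite half-space. Applying (3) again gives \(S\subset H\). Thus \(S=E\) is convex, and the lemma holds.

Suppose now that \(o\) is interior to \(K\). We claim that
\[
\text{for }y\in H,\text{ the point of }\partial K\text{ on }[o,y]\text{ belongs to }E.\tag{5}
\]
We may assume \(y\in\Omega\). Since \(E\) is closed, it is enough to show that \([o',y]\) meets \(E\) for every \(o'\) interior to \(K\). If this segment meets \(S\), use (3).

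Otherwise take \(a\in H\cap S\). Prolong \([o',y]\) and \([o',a]\) slightly, by the same factor, to points \(y^+\) and \(a^+\). First contact gives a grazing base \([o',z]\) with \(z\in[y^+,a^+]\subset D\). It meets \(S\) only in \(G\), so it meets \(E\), by (3) or because \(H\cap S\subset E\). By Lemma 3 it lies in a barrier, which must be a barrier of \(E\). This barrier supports \(K\) and yet contains \(o'\). The contradiction proves (5).

The supporting hyperplanes of \(K\) stay at a positive distance from \(o\). So each point of \(\partial K\) has a neighborhood in \(\partial K\) such that, for \(x,x'\) in it, the ray from \(o\) through \(x'\) meets every supporting hyperplane at \(x\) within \(X\). Supporting hyperplanes at \(x\) and \(x'\) then meet. If one at \(x\) is a barrier of \(E\), then \(x'\in E\) by (5), and all those at \(x'\) are barriers of \(E\) by (4).

Let \(W\) be the component of \(\partial K\) containing \(H\cap S\). It follows that \(W\subset E\), and that all supporting hyperplanes at points of \(W\) are barriers of \(E\), with one and the same set \(S\cap G\).

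Let \(U\) be the set of points beyond \(W\) on rays from \(o\). It is open, its boundary lies in \(W\), and it meets \(D\). Hence \(D\subset U\). The set \(X\setminus U\) is connected, misses \(D\) and contains \(K\). Therefore \(X\setminus U=K=E\) and \(\partial E=W\). The common set \(S\cap G\) lies in every supporting half-space of \(E\), hence in \(E\). ∎

*Proof of Theorem 2.* We treat in turn the closed caps, condition (a), and the open caps.

Let \(E,E'\) be disjoint, with barriers \(H,H'\) and half-spaces \(G,G'\). We show that \(G\cap G'=\emptyset\). By Lemma 4, \(G\) misses \(\partial E'\), and hence \(E'\). Likewise \(G'\) misses \(E\). Take \(a\in H\cap E\) and \(a'\in H'\cap E'\).

If \(G\) meets \(G'\), then \(H\) and \(H'\) meet at a point \(c\), and \(c\in\Omega\). A slight prolongation \([x,y]\) of \([a,c]\) at both ends is a base facing \(a'\). Prolong \([c,a']\) to a point \(w_0\). For small \(\eta>0\), the translate of \((c,w_0]\) by \(\eta(a-c)\) lies just outside \(G'\), hence in \(\Omega\). By Lemma 2 its end \(w\) sees \([x,y]\). But \(a'\in[x,y,w]\), a contradiction.

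Fix a component \(D\) of \(\Omega\). Let \(E_k\) be the components of \(X\setminus D\) that have barriers, and choose a barrier half-space \(G_k\) for each. The set \(C=D\cup\bigcup E_k\) contains every \(G_k\), as in (i), and is open and connected. By (iv), the \(G_k\) are locally finite.

Suppose \(C\) is not convex. Shortening a polygonal path gives \([z,x]\cup[x,x']\subset C\) with \([z,x']\not\subset C\). First contact gives a segment that meets \(X\setminus C\), and has its ends and one side in \(C\). A component of its contact set has a neighborhood missing all the \(G_k\), and there \(C\) coincides with \(D\). So this component lies in a grazing base with ends in \(D\). By Lemma 3 it lies in some \(E_k\), which is absurd. Thus \(C\) is convex.

Every other component \(E\) of \(X\setminus D\) is a component of \(X\setminus C\). It is therefore a union of half-spaces, and its complement \(F\) is convex. This proves (a). It also shows that every closed cap has a barrier, so (b) and (c) hold for closed caps. Finally, by local finiteness, an open cap \(F\) coincides with its \(D\) near each point of \(\partial F\).

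Now let \(F\) be an open cap. We show that a supporting hyperplane at \(a\in\partial F\) lies in \(S\). Suppose it contains \(b\in\Omega\). Prolong \([b,a]\) to \(b'\), and choose \(f\in F\) with \([f,a)\subset D\). Take the matrix with rows \((f,f)\) and \((b,b')\). No component of \(\Omega\) meets both \(\{f\}\) and \([b,b']\), so \(S\) is not excludable.

Let II use the first column for \(n\) stages and the second thereafter. Fix a small \(\eta>0\). If fewer than \(\eta n\) of the first \(n\) payoffs equal \(f\), then \(\bar x_n\) is close to \(b\). Otherwise the average either tends to \(f\), or passes within \(O(1/n)\) of \([f,a]\). In the latter case only \(O(n)\) payoffs have differed from \(f\) at that stage, so the average is bounded away from \(a\). In all cases, for large \(n\), the average enters a fixed compact subset of \(\Omega\) at some stage \(\ge n\). So \(S\) is not approachable either, a contradiction.

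Let \(z\in G\setminus F\), where \(G\) supports \(F\). The boundary \(\partial F\) is connected, being the radial projection of \(X\setminus F\) from a point of \(F\). Consider the set of \(a\in\partial F\) with a unit outer normal \(\nu\) satisfying \((\nu,z-a)\le0\), and the set of those with one satisfying \((\nu,z-a)\ge0\). These sets are closed, nonempty and cover \(\partial F\), so they meet. Combining two normals at a common point gives a supporting hyperplane through \(z\). Hence \(z\in S\), which is (b).

Finally, suppose disjoint open caps \(F,F'\) have supporting half-spaces \(G,G'\) with a common point. Each outer normal of a convex body is a nonnegative combination of limits of normals at nearby smooth points [8, Theorem 25.6]. So we may assume that the hyperplanes \(H,H'\) are tangent at smooth points \(a,a'\).

By (ii), \(G\) misses \(F'\) and \(G'\) misses \(F\). Hence \(a\notin G'\) and \(a'\notin G\), and \(H\) crosses \(H'\). Take \(z_1\in G\cap H'\) and \(z_2\in G'\cap H\). Then \([z_1,z_2]\subset G\cup G'\). A segment from \(a\) into \(G\), or from \(a'\) into \(G'\), enters \(\Omega\) at once. By Lemma 1, a component \(D''\) of \(\Omega\) meets both \([a,a',z_1]\) and \([a,a',z_2]\).

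The first of these triangles misses \(G'\), and the second misses \(G\). By (b), a component of \(\Omega\) that meets \(G\) lies in \(G\), and similarly for \(G'\). So \(D''\) misses \(G\cup G'\), and \(D''\) has a cut \((E'',F'')\) with \(E''\supset G\cup G'\).

The closed set \(E''\) contains \(a,a',z_1\) but not their hull, so \(F''\) is an open cap. By (iii) it has a supporting half-space missing \(z_1\). By (ii) this open half-space misses \(F\) and \(F'\), hence \(a\) and \(a'\). It therefore misses \([a,a',z_1]\), although it contains \(D''\). This contradiction proves (c). ∎

**Corollary 1.** *For a nonempty closed subset \(S\) of an open convex region \(X\), the following are equivalent.*

1. *\(S\) is laminar.*
2. *\(S\) is determined in every game in \(X\).*
3. *\(S\) is determined in every \(3\times2\) and \(2\times3\) game in \(X\) with nonrandom entries.*
4. *In every game in \(X\), either I can approach a compact convex subset of \(S\), or II can approach a compact convex subset of \(X\setminus S\).*

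Lehrer and Solan [7] showed that a closed set is approachable with bounded recall exactly when it contains a convex approachable set. Thus, for a target determined in all games in \(X\), bounded recall in their sense always suffices for the winner.

**4. The case of arbitrary \(S\).** We now fix any game \(M\), and consider the distribution of the average payoff in logarithmic time:
\[
\mu_n=\frac1{\ell_n}\sum_{k=1}^n\frac{\delta_{\bar x_k}}k,\qquad \ell_n=\sum_{k=1}^n\frac1k .
\]
Give the probability measures on \(Y\) a metric for weak convergence. Approachability and excludability of a set of measures are defined as in §1, with \(\mu_n\) in place of \(\bar x_n\).

**Theorem 3.** *For every Lipschitz function \(\varphi\) on \(Y\) there is a number \(\lambda(\varphi)\) such that I can ensure \(\limsup\int\varphi\,d\mu_n\le\lambda(\varphi)\), and II can ensure \(\liminf\int\varphi\,d\mu_n\ge\lambda(\varphi)\), with probability 1. A nonempty closed convex set \(\mathcal C\) of measures is approachable if*
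\[
\lambda(\varphi)\le\max_{\mu\in\mathcal C}\int\varphi\,d\mu\qquad\text{for every Lipschitz }\varphi,\tag{6}
\]
*and is excludable otherwise.*

The proof combines known methods. The logarithmic clock links approachability with differential games in [2]. The function \(\psi\) below is a corrector in the sense of ergodic differential games [1], obtained by the limiting argument of [3]. The feedback by quadratic regularization follows [5], and the use of Blackwell's argument on growing blocks follows [9].

*Proof.* Let \(\varphi\) have Lipschitz constant at most \(L\). For \(0<h<1\), the operator
\[
(T_h\psi)(x)=h\varphi(x)+\min_p\max_q\psi\big((1-h)x+h\,m(p,q)\big)
\]
preserves the \(L\)-Lipschitz functions on \(Y\). Schauder's theorem, applied to these functions modulo constants, gives \(\psi_h\) and \(\lambda_h\) with \(T_h\psi_h=\psi_h+h\lambda_h\). Here \(|\lambda_h|\le\max|\varphi|+L\operatorname{diam}Y\). Normalize \(\psi_h\) to vanish at a fixed point. Along a sequence \(h\to0\) we then have \(\lambda_h\to\lambda\), and \(\psi_h\to\psi\) uniformly.

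If \(\xi\) is a quadratic polynomial, \(\psi-\xi\) has its minimum over \(Y\) at \(y\), and \(u=\nabla\xi(y)\), then
\[
\varphi(y)+v(u)-(u,y)\le\lambda.\tag{7}
\]
At a maximum the inequality is reversed. To see (7), subtract \(|\cdot-y|^2\) from \(\xi\) to make the minimum strict. Minimum points \(y_h\) of \(\psi_h-\xi\) then tend to \(y\). The equation for \(\psi_h\) at \(y_h\) gives
\[
h\lambda_h\ge h\varphi(y_h)+h\min_p\max_q\big(\nabla\xi(y_h),m(p,q)-y_h\big)-O(h^2),
\]
and we divide by \(h\) and pass to the limit. The case of a maximum is the same.

Put
\[
\Psi_n(x)=\min_{y\in Y}\big\{\psi(y)+\tfrac12\sqrt n\,|x-y|^2\big\}.
\]
After stage \(n\), let I take a minimizer \(y\) for \(x=\bar x_n\), set \(u=\sqrt n(\bar x_n-y)\), and play a \(p\) attaining \(v(u)\). Ties are broken lexicographically, so the rule is measurable. Comparison with \(y=\bar x_n\) shows that \(|u|\le2L\). Using the same \(y\) at the next stage gives
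\[
\Psi_{n+1}(\bar x_{n+1})\le\Psi_n(\bar x_n)+\frac{(u,x_{n+1}-\bar x_n)}{n+1}+O(n^{-3/2}).
\]
The conditional mean of \((u,x_{n+1})\) is at most \(v(u)\), and (7) applies to \(y\) and \(u\). Both \(\bar x_n\) and \(\bar x_{n+1}\) are within \(O(n^{-1/2})\) of \(y\). Also \(\min\psi\le\Psi_n\le\max\psi\). So if I uses this rule at stages \(n+1,\dots,n'\), summation gives
\[
\sum_{k=n+1}^{n'}\frac{\varphi(\bar x_k)-\lambda}k\le c+\sum_{k=n+1}^{n'}\frac{\zeta_k}k.\tag{8}
\]
Here the \(\zeta_k\) are martingale differences with \(|\zeta_k|\le c\), and \(c\) depends only on \(L\) and \(Y\).

Player II maximizes \(\psi(y)-\frac12\sqrt n|\bar x_n-y|^2\), sets \(u=\sqrt n(y-\bar x_n)\), and plays a \(q\) guaranteeing \(v(u)\). This gives the reverse of (8), with \(-c\) in place of \(c\). The martingales \(\sum\zeta_k/k\) are bounded in \(L^2\), uniformly in the opponent's strategy. By Doob's inequality we obtain the first assertion, with \(\lambda(\varphi)=\lambda\). We also obtain that \(\mathcal C\) is excludable if (6) fails.

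Suppose (6) holds. Take 1-Lipschitz functions \(\varphi_i\), bounded by 1, whose span is dense in the continuous functions on \(Y\). Define \(\Phi=(2^{-i}\varphi_i)_{i\ge1}\), with values in Hilbert space, and put \(\Phi(\mu)=\int\Phi\,d\mu\). We may use the metric \(|\Phi(\mu)-\Phi(\mu')|\).

Let \(n_j\) be the first \(n\) with \(\ell_n\ge j^2\). Let \(\pi_j\) be the point of \(\Phi(\mathcal C)\) nearest to \(\Phi(\mu_{n_j})\), and put \(\theta_j=\Phi(\mu_{n_j})-\pi_j\). Let \(\theta_j'\) be the first vector of a fixed countable dense set within \(1/j\) of \(\theta_j\). At stages \(n_j<k\le n_{j+1}\), let I use the rule above for \(\varphi=(\theta_j',\Phi)\). These functions have bounded Lipschitz constants.

By (6) and the convexity of \(\mathcal C\), we have \(\lambda(\varphi)\le(\theta_j',\pi_j)+O(1/j)\). The vector
\[
B_j=\sum_{n_j<k\le n_{j+1}}\frac{\Phi(\bar x_k)-\pi_j}k
\]
has norm \(O(j)\). So by (8) the conditional mean of \((\theta_j,B_j)\) is bounded above. Since \(\ell_{n_{j+1}}|\theta_{j+1}|\le|\ell_{n_j}\theta_j+B_j|\), we get
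\[
\ell_{n_{j+1}}^2\,\mathbb E\big(|\theta_{j+1}|^2\mid x_1,\dots,x_{n_j}\big)\le\ell_{n_j}^2|\theta_j|^2+O(j^2).
\]
Thus \(\mathbb E|\theta_j|^2=O(1/j)\), and \(|\theta_j|^2+c'/j\) is a supermartingale for a suitable constant \(c'\). The probability that \(|\theta_i|\ge\varepsilon\) for some \(i\ge j\) is therefore \(O(1/(j\varepsilon^2))\), uniformly in the strategy of II. Within the \(j\)th block, \(\Phi(\mu_n)\) moves by \(O(1/j)\). Hence \(\mathcal C\) is approachable. ∎

Let \(S\subset Y\) be any nonempty closed set, and let \(S_\delta\) be its closed \(\delta\)-neighborhood in \(Y\).

**Corollary 2.** *There is a number \(\alpha(S)\in[0,1]\) with the following properties.*

1. *Player I has one strategy ensuring, with probability 1, that \(\liminf\mu_n(S_\delta)\ge\alpha(S)\) for every \(\delta>0\).*
2. *For each \(a>\alpha(S)\) there are \(\delta>0\) and a strategy of II ensuring, with probability 1, that \(\mu_n(S_\delta)<a\) for all large \(n\).*
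3. *\(S\) is approachable if and only if \(\alpha(S)=1\). It is excludable if and only if \(\alpha(S_\delta)=0\) for some \(\delta>0\).*

*Proof.* For \(0\le a\le1\), the set \(\mathcal C_a=\{\mu:\mu(S)\ge a\}\) is closed and convex. By compactness there is a largest \(a\) for which it satisfies (6). Call this number \(\alpha(S)\). Approaching \(\mathcal C_{\alpha(S)}\) gives 1. A measure with \(\mu(S_\delta)\ge a\) can be carried into \(\mathcal C_a\) by moving mass a distance at most \(\delta\). So excluding \(\mathcal C_a\) gives 2.

The two "only if" statements follow from 1 and 2. Suppose \(\alpha(S)=1\). For \(\varphi=d(\cdot,S)\) we have \(\lambda\le0\). Let \(A\) be the set of minimum points of the corresponding \(\psi\). Taking \(\xi=0\) in (7) shows that \(A\subset S\).

Given \(x\notin A\), let \(y_t\) minimize \(t\psi(y)+\frac12|x-y|^2\) over \(Y\). By (7) and homogeneity,
\[
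v(x-y_t)\le(x-y_t,y_t).
\]
Any limit point of \(y_t\) as \(t\to\infty\) is a point of \(A\) nearest to \(x\). So \(A\) satisfies (1), and \(S\) is approachable.

If \(\alpha(S_\delta)=0\), take \(\varphi=\min\{0,d(\cdot,S)-\delta\}\). Then \(\lambda\ge0\) by 2. The same argument, with the players exchanged, shows that II can approach the set of maximum points of \(\psi\), and that \(\varphi=0\) on this set. So \(S\) is excludable. ∎

**5. An example.** Let \(X\) be the rectangle \(|x|<1\), \(|y|<3\), and for \(0<\kappa\le1\) let
\[
S=\{(x,y)\in X:|y|\ge1+\kappa x^2\}.
\]
Neither \(S\) nor its complement is convex. There are two cuts, and their closed sides are the upper and lower parts of \(S\). Both are caps. The supporting lines of the upper cap are
\[
y=1+2\kappa tx-\kappa t^2,\qquad|t|<1.
\]
Over \(|x|<1\) and \(|t|<1\), the right side has infimum \(1-3\kappa\), which is not attained.

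If \(\kappa\le1/3\), the supporting half-planes of the upper cap lie in \(y>0\) and those of the lower cap in \(y<0\), so \(S\) is laminar. If \(\kappa>1/3\), one of them meets the axis \(y=0\), and hence meets its own mirror image, so (c) fails. Thus \(S\) is approachable or excludable in every game in \(X\) exactly when \(\kappa\le1/3\). For larger \(\kappa\), it is neither approachable nor excludable in some \(3\times2\) or \(2\times3\) game in \(X\).
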